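# On the Complexity of Stochastic Bregman Splitting for Nonconvex Finite Sums with Separable Strongly Convex Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variance reduction lowers the amortized cost of a nonconvex proximal gradient step from $N$ component gradients to $\sqrt N$. We determine what replaces $\sqrt N$ when the components are only smooth relative to a Bregman kernel $h(x)=\sum_{l=1}^m\phi(x_l)$. Here $\phi$ is any differentiable strongly convex function on $\mathbb R$, and the nonsmooth term is any proper lower semicontinuous function that is bounded below. The answer is a number $W\in[\lfloor\sqrt N\rfloor,N]$ given by a one-dimensional formula in $\phi'$.

A single-loop method with last-iterate output finds a point with Bregman residual at most $\delta$ using $\tilde O(N+W\Delta/\delta)$ gradients, where $\Delta$ bounds the initial gap. Every randomized algorithm needs $\tilde\Omega(N+W\Delta/\delta)$ queries. The hard instances use a nonconvex regularizer with finite domain. Their dimension is polynomial in $m$, $N$, $\Delta/\delta$ and a local condition number of $\phi$, and the hidden factors are polylogarithmic in these quantities.

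For the separable quartic kernel, $W\asymp\sqrt N+N^{2/3}\delta^{1/6}$ when $\delta\le1$. For one fixed semi-algebraic kernel, $W=N$ for all small $\delta$, so the deterministic method is optimal up to logarithms.

**Keywords:** Nonsmooth nonconvex optimization; Bregman proximal gradient; Relative smoothness; Variance reduction; Oracle complexity

## 1 Introduction

Many estimation problems take the form
$$
\min_{x\in\mathbb R^m}\ \psi(x):=f(x)+g(x),\qquad f(x):=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}
$$
where the losses $f_i$ are differentiable, $g$ encodes a penalty or a constraint, and neither part is convex. Variance reduction avoids reading all $N$ components at each step. Bregman distances allow losses whose gradients have no useful Lipschitz constant, provided that they are smooth relative to a kernel $h$ [2, 3, 4].

Hu, Han, Guo and Zhao [1] combine these two devices in SARAH-PGD. This is a single-loop method based on the SARAH estimator [5], with a nonconvex $g$, a strongly convex kernel on $\mathbb R^m$, and last-iterate output. Their analysis assumes Lipschitz gradients and uses the kernel through its modulus of strong convexity. It therefore leaves a basic question open: *if the components are only smooth relative to $h$, how much can sampling save?*

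For the Euclidean kernel the saving is a factor $\sqrt N$ [6, 7], also with nonconvex $g$ [8]. Peng, Tang and Jia [9] showed that this is optimal for individually smooth components.

For other kernels, the results we know give sufficient conditions. Dragomir, Even and Hendrikx [10] treat convex sums under an additional gain-function assumption. Latafat et al. [11] prove convergence of an incremental Bregman method for nonconvex sums, without a $\sqrt N$ complexity. Zhang [12] obtains a $\sqrt N$ dependence for convex $g$ under a kernel-conditioning assumption, which covers some nonseparable kernels that we do not treat. Qiu, Mei and Zhang [13] use a dual form of that assumption to analyze random reshuffling. On the negative side, relative smoothness does not permit acceleration in general [14]. None of these works determines the cost of (1) as a function of the kernel.

Our contributions concern separable, differentiable, strongly convex kernels on $\mathbb R^m$.

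First, we introduce a number $W$ that measures how much an error in a past gradient can matter after $k$ short steps. We give a single-loop method whose amortized cost per step is $W$, up to logarithms (Theorem 3.1). It needs no conditioning assumption and no second derivative of the kernel.

Second, we prove a corresponding lower bound for each individual kernel (Theorem 3.2). It holds for all randomized algorithms, which may query values and gradients anywhere. It uses a nonconvex $g$ with finite domain and a polynomially larger dimension, and it loses one logarithm. The dimension and the logarithm involve a local condition number of the kernel.

Finally, we compute $W$ for several families. The exponent of $N$ need not be $1/2$ or $1$, and it is sensitive to the shape of the kernel. At high accuracy, $\phi(\xi)=\xi^2/2+\frac23|\xi|^{3/2}$ allows the full Euclidean saving, whereas $\phi(\xi)=\xi^2/2+\frac23\xi_+^{3/2}$ allows at most a logarithmic one.

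Sect. 2 gives the definitions. Sect. 3 presents the algorithm and both bounds. Sect. 4 contains the examples, and Sect. 5 concludes. The lower bound is proved in the appendix.

## 2 Notations and Preliminaries

**Notation 1.** The norm $\|\cdot\|$ is Euclidean, and $\xi_\pm=\max\{\pm\xi,0\}$. The symbols $\lesssim$ and $\asymp$ hide constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide logarithmic factors, which are explicit in the theorems.

**Assumption 1.**

(i) $h(x)=\sum_{l=1}^m\phi(x_l)$, where $\phi:\mathbb R\to\mathbb R$ is differentiable and $\gamma$-strongly convex, $\gamma>0$.

(ii) Each $f_i$ is continuously differentiable on $\mathbb R^m$, and both $h+f_i$ and $h-f_i$ are convex.

(iii) $g$ is proper, lower semicontinuous and bounded below, and $\psi(x_0)-\inf\psi\le\Delta$.

A relative smoothness constant $L$ is absorbed by replacing $\phi$ with $L\phi$. We write
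$$
D(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle
$$
for the Bregman distance, and
$$
s(\xi,\xi')=(\xi-\xi')(\phi'(\xi)-\phi'(\xi')),\qquad S(x,y)=\sum_ls(x_l,y_l)=D(x,y)+D(y,x).
$$
Then $\frac\gamma2\|y-x\|^2\le D(y,x)\le S(y,x)$, and (ii) gives
$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+D(y,x).\tag{2}
$$
The three-point identity and monotonicity of $\nabla h$ give
$$
D(y,z)\le D(y,x)-D(z,x)\qquad\text{for }z\in[x,y].\tag{3}
$$
We call $s(\xi,\xi')$ the *energy* of the interval between $\xi$ and $\xi'$. Energy increases under inclusion. If an interval of energy $s$ is cut into $n$ equal pieces, their energies sum to $s/n$.

**Definition 1.** A point $x\in\operatorname{dom}g$ is *$\delta$-stationary* if $D(x^+,x)\le\delta$ for every
$$
x^+\in\arg\min_y\{\langle\nabla f(x),y-x\rangle+g(y)+4D(y,x)\}.\tag{4}
$$

This is the usual Bregman residual [4]. For $h=\frac L2\|\cdot\|^2$ and $g=0$, it means $\|\nabla f(x)\|^2\le32L\delta$. By (2), the deterministic iteration (4) reaches residual $\delta$ with $O(N\Delta/\delta)$ component gradients. We assume $\Delta\ge2\delta$ throughout.

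**Definition 2.** An algorithm knows $\phi,g,x_0,N,\Delta,\delta$. A query $(x,i)$ returns $f_i(x)$ and $\nabla f_i(x)$. The complexity $Q_\phi(m)$ is the least query budget with which a randomized algorithm returns a $\delta$-stationary point with probability at least $2/3$, on every instance in dimension $m$ that satisfies Assumption 1.

**Definition 3.** An *$\eta$-chain of length $k\ge1$* is a monotone sequence $\xi_0,\dots,\xi_{k+1}$ with $s(\xi_j,\xi_{j+1})\le\eta$ for all $j$. Its *amplification* is
$$
A=\frac{|\phi'(\xi_k)-\phi'(\xi_0)|\,|\xi_{k+1}-\xi_k|}{\eta}.
$$
We set
$$
W=W_\phi(N,\delta,m):=\sup\frac{\min\{A^2,N\}}{k},\tag{5}
$$
where the supremum is over all $\eta\in[\delta/m,\delta]$ and all $\eta$-chains.

The motivation is as follows. Along the first $k$ steps, the derivative of a component can change by $|\phi'(\xi_k)-\phi'(\xi_0)|$. On the last step, this uncertainty is worth $A$ times the energy $\eta$. Averaging it out takes $\min\{A^2,N\}$ samples, and this cost is spread over $k$ steps.

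**Proposition 2.1.** *For every $k$ there is a $\delta$-chain of length $k$ with $A\ge k$, within distance $(2k+1)\sqrt{\delta/\gamma}$ of any given point. In particular, $\lfloor\sqrt N\rfloor\le W\le N$.*

**Proof.** Starting at the given point, take $2k+1$ consecutive intervals of energy $\delta$. Each has length at most $\sqrt{\delta/\gamma}$. The longest one, of length $u$, has at least $k$ intervals on one side. Across each of them $\phi'$ changes by at least $\delta/u$. Traverse the nearest $k$ of them and then the longest one. For the bound on $W$, take $k=\lfloor\sqrt N\rfloor$. ∎

## 3 A Stochastic Splitting Method and Complexity Analysis

### 3.1 Nested SARAH-PGD

For $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{j(t)}$.

---

**Algorithm 1** Nested SARAH-PGD

Choose $x_0\in\operatorname{dom}g$, $\delta>0$ and an integer $M\ge1$. Set $y=x_0$. For $t=0,1,\dots$:

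1. If $t=0$ or $M2^{j(t)}\ge N$, set $v_t=\nabla f(x_t)$. Otherwise draw a multiset $\mathcal M_t$ of $M2^{j(t)}$ independent uniform indices and set
$$
v_t=v_{t^-}+\frac1{|\mathcal M_t|}\sum_{i\in\mathcal M_t}\big(\nabla f_i(x_t)-\nabla f_i(x_{t^-})\big).
$$
2. If $x_t=y$, replace $y$ by a minimizer of $z\mapsto\langle v_t,z-x_t\rangle+g(z)+2D(z,x_t)$. If the minimum is at least $g(x_t)-\delta/2$, return $x_t$.
3. Let $x_{t+1}$ be the point of $[x_t,y]$ closest to $y$ with $D(x_{t+1},x_t)\le\delta$.

---

We make three remarks. First, the estimator is a dyadic form of the nested variance reduction of Zhou, Xu and Gu [7]. A sampled difference spanning $2^j$ iterations is discarded after $2^j$ further iterations, which limits how far its error can be amplified. Second, Step 3 only subdivides long proximal steps. The intermediate points need not lie in $\operatorname{dom}g$, but the output does. Third, only $O(\log N)$ vectors have to be stored.

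### 3.2 Complexity Analysis of Nested SARAH-PGD

Put
$$
\ell=\lceil\log_2m\rceil,\qquad\Lambda=14+4\ell,\qquad J=\lceil\log_2N\rceil+5.
$$
Our substitute for Lipschitz continuity splits a gradient difference into a part bounded coordinatewise and a part bounded in a Hilbert norm. The halving argument is the one familiar from triangular truncation of matrices [15]. A related weighted estimate, which depends on local condition numbers, is [13, Lemma 2.7].

**Lemma 3.1.** *Suppose that $\phi$ and $F$ are $C^2$ and that $h\pm F$ are convex. Let $\rho(\xi)=\int_0^\xi\sqrt{\phi''}$, applied to vectors coordinatewise. For all $z,x\in\mathbb R^m$ there is $b\in\mathbb R^m_+$ such that $\|b\|\le\ell\|\rho(z)-\rho(x)\|$ and*
$$
|\partial_lF(z)-\partial_lF(x)|\le|\phi'(z_l)-\phi'(x_l)|+\sqrt{\phi''(x_l)}\,b_l\qquad\text{for all }l.
$$

**Proof.** For $I\subset\{1,\dots,m\}$, let $z^I$ agree with $x$ on $I$ and with $z$ elsewhere. Halve the index set repeatedly, leaving singletons unchanged. After $\ell$ rounds only singletons remain.

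Suppose that $I$ is obtained from $I'$ in some round. Move from $z^{I'}$ to $z^I$ along the path on which $\rho$ is affine. The coordinates in $I$ stay equal to those of $x$. The matrix $(\nabla^2h)^{-1/2}\nabla^2F(\nabla^2h)^{-1/2}$ has norm at most one, so integration along the path gives
$$
\sum_{l\in I}\frac{(\partial_lF(z^I)-\partial_lF(z^{I'}))^2}{\phi''(x_l)}\le\sum_{l\in I'\setminus I}(\rho(z_l)-\rho(x_l))^2.
$$
Within one round the sets $I$ are disjoint, and so are the sets $I'\setminus I$. Sum over $I$, and then use the triangle inequality over the rounds. This shows that
$$
b_l:=|\partial_lF(z^{\{l\}})-\partial_lF(x)|/\sqrt{\phi''(x_l)}
$$
satisfies the norm bound. Finally, $z^{\{l\}}$ and $z$ differ only in coordinate $l$, and $|\partial_l^2F|\le\phi''$ along that segment. ∎

Say that $z$ is *$k$-connected* to $x$ if there are points $z=w_0,\dots,w_k=x$, with repetitions allowed, such that $S(w_{j-1},w_j)\le\delta$ for all $j$.

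**Lemma 3.2.** *Let $z$ be $k$-connected to $x$, let $S(x+u,x)\le\delta$, and suppose that $2kW<N$. Then*
$$
\sum_l|u_l|\,|\phi'(z_l)-\phi'(x_l)|\le6\delta\sqrt{2kW}.
$$

**Proof.** Define
$$
\eta_l=\max\Big\{\frac\delta m,\ s(x_l+u_l,x_l),\ \frac1k\sum_{j=1}^ks(w_{j-1,l},w_{j,l})\Big\}.
$$
Then $\eta_l\in[\delta/m,\delta]$ and $\sum_l\eta_l\le3\delta$. In coordinate $l$, cut each step of energy $s$ into $\max\{1,\lceil s/\eta_l\rceil\}$ equal pieces. This joins $z_l$ to $x_l$ by at most $2k$ steps of energy at most $\eta_l$.

Let $A_l=|u_l||\phi'(z_l)-\phi'(x_l)|/\eta_l$. Suppose that $A_l>1$ and, by symmetry, that $z_l<x_l$. Let $p<p'$ be the two points $x_l$ and $x_l+u_l$ in increasing order. Then
$$
|u_l|(\phi'(p)-\phi'(z_l))\ge(A_l-1)\eta_l>0.
$$
Replace the path by its running maximum, capped at $p$, and append $p'$. Every nontrivial new step lies within an old step or equals $[p,p']$. We obtain an $\eta_l$-chain of length at most $2k$ and amplification at least $A_l-1$.

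Since $2kW<N$, (5) gives $A_l\le1+\sqrt{2kW}\le2\sqrt{2kW}$. This also holds when $A_l\le1$. Multiply by $\eta_l$ and sum. ∎

The next lemma deals with the asymmetry of $D$.

**Lemma 3.3.** *Let $D(y,x)\le\delta$. Then $S(\frac{x+y}2,x)\le\delta$. If also $2JW<N$, then $y$ is $J$-connected to $x$.*

**Proof.** Put $x(\theta)=x+\theta(y-x)$ and $p(\theta)=\langle\nabla h(x(\theta))-\nabla h(x),y-x\rangle$. The function $p$ is continuous and nondecreasing, with $p(0)=0$ and $\int_0^1p\le\delta$. Hence $(1-\theta)p(\theta)\le\delta$. Moreover,
$$
S(x(\theta),x(\theta'))\le(\theta'-\theta)p(\theta')\qquad\text{for }\theta\le\theta'.
$$
With $\theta_j=1-2^{-j}$, it follows that $S(x(\theta_j),x(\theta_{j+1}))\le\delta$. The case $j=0$ is the first claim.

If $p(\theta)\le2^{J-1}\delta$, the parameters $\min\{\theta_j,\theta\}$ for $0\le j<J$, followed by $\theta$, show that $x(\theta)$ is $J$-connected to $x$. It therefore suffices to prove $p(1)\le2^{J-1}\delta$.

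Otherwise choose $\theta$ with $p(\theta)=2^{J-1}\delta$. Lemma 3.2 with $z=x(\theta)$ and $u=(y-x)/2$ gives $2^{J-2}\delta<6\delta\sqrt N$. This contradicts $2^{J-2}\ge8N$. ∎

For a probability vector $\pi$ on the components, define
$$
\sigma_l^\pi(z,z')=\Big(\sum_i\pi_i\big(\partial_lf_i(z)-\partial_lf_i(z')\big)^2\Big)^{1/2}.
$$

**Lemma 3.4.** *Let $z$ and $z'$ be $k$-connected to $x$, let $S(x+u,x)\le\delta$, and suppose that $2kW<N$. Then, for every $\pi$,*
$$
\sum_l|u_l|\,\sigma^\pi_l(z,z')\le\Lambda\delta\sqrt{2kW}.
$$

**Proof.** First suppose that $\phi$ and the $f_i$ are $C^2$. Let $s_l=s(x_l+u_l,x_l)$. By the mean value theorem, there is $\bar x_l$ between $x_l$ and $x_l+u_l$ with $u_l^2\phi''(\bar x_l)=s_l$. Cauchy–Schwarz gives $\|\rho(w)-\rho(w')\|^2\le S(w,w')$, so $\|\rho(z)-\rho(\bar x)\|\le(k+1)\sqrt\delta$.

Apply Lemma 3.1 to $f_i$ at $z$ and $\bar x$, and call the resulting vector $b_i$. Then
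$$
|u_l|\sigma_l^\pi(z,\bar x)\le|u_l||\phi'(z_l)-\phi'(x_l)|+s_l+\sqrt{s_l}\Big(\sum_i\pi_ib_{i,l}^2\Big)^{1/2}.
$$
By Cauchy–Schwarz, the last terms sum to at most $\ell(k+1)\delta$. The same holds for $z'$, and the triangle inequality gives
$$
\sum_l|u_l|\sigma^\pi_l(z,z')\le\sum_l|u_l|\big(|\phi'(z_l)-\phi'(x_l)|+|\phi'(z'_l)-\phi'(x_l)|\big)+2\delta+2\ell(k+1)\delta.\tag{6}
$$

In general, convolve $h$ and the $f_i$ with the same product mollifier. This preserves Assumption 1(i)–(ii), and the gradients converge pointwise. Thus (6) holds for the mollified functions with $\delta+o(1)$ in place of $\delta$, and it passes to the limit.

By Proposition 2.1, $2kW<N\le4W^2$, so $k\le\sqrt{2kW}$. Now apply Lemma 3.2 to (6). ∎

We also need a standard symmetrization estimate.

**Lemma 3.5.** *Let $X_1,\dots,X_n$ be i.i.d., with sample mean $\bar X$. Let $\sigma^2=\mathbb EX_1^2<\infty$ and $\hat\sigma^2=\frac1n\sum_iX_i^2$. For $\tau\ge2$,*
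$$
\mathbb P\big(|\bar X-\mathbb EX_1|>\tau(\hat\sigma+3\sigma)/\sqrt n\big)\le4e^{-\tau^2/2}.
$$

**Proof.** Take an independent copy $X'$ of the sample. By the Chebyshev and Markov inequalities, with probability at least $1/2$ it satisfies both $|\bar X'-\mathbb EX_1|\le2\sigma/\sqrt n$ and $\hat\sigma'\le2\sigma$. Together with the event in the statement, this implies
$$
\Big|\sum_i(X_i-X_i')\Big|>\tau\Big(\sum_i(X_i-X_i')^2\Big)^{1/2}.
$$
The differences are independent and symmetric. Conditionally on their absolute values, Hoeffding's inequality bounds the probability of this event by $2e^{-\tau^2/2}$. ∎

For a failure probability $\alpha\in(0,1)$, set
$$
T=\lfloor3\Delta/\delta\rfloor,\qquad\tau^2=2\log(4mT/\alpha),\qquad M=\lceil2^{14}\tau^2\Lambda^2J^3W\rceil.\tag{7}
$$

**Lemma 3.6.** *With probability at least $1-\alpha$, every iteration $t\le T$ of Algorithm 1 satisfies*
$$
|\langle v_t-\nabla f(x_t),z-x_t\rangle|\le\tfrac18\big(\delta+D(z,x_t)\big)\qquad\text{for all }z\in\mathbb R^m.\tag{8}
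$$

**Proof.** If $M\ge N$, all gradients are exact. Otherwise $4JW\le M<N$, and by Lemma 3.3 consecutive iterates are $J$-connected.

At a sampling time $r$, let $e_r$ be the sampled mean minus $\nabla f(x_r)-\nabla f(x_{r^-})$. Both points are determined before the sample is drawn. By Lemma 3.5 and a union bound, with probability at least $1-\alpha$,
$$
|e_{r,l}|\le\frac{\tau\big(\sigma_l^{\hat\pi}+3\sigma_l^{\pi}\big)(x_r,x_{r^-})}{\sqrt{M2^{j(r)}}}\tag{9}
$$
for all sampling times $r\le T$ and all $l$. Here $\pi$ is uniform and $\hat\pi$ is the empirical distribution of $\mathcal M_r$. The rest of the proof is deterministic.

The error $v_t-\nabla f(x_t)$ is the sum of $e_r$ over $r=t,t^-,(t^-)^-,\dots$, stopped before the first time at which the gradient is exact. There are at most $J$ terms. For such an $r$, with $j=j(r)$, we have $t-r^-<2^{j+1}$. Thus $x_r$ and $x_{r^-}$ are $k$-connected to $x_t$ with $k=2^{j+1}J$, and $2kW\le M2^j<N$.

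Lemma 3.4 and (9) show that, for every $u$ with $S(x_t+u,x_t)\le\delta$,
$$
|\langle v_t-\nabla f(x_t),u\rangle|\le J\cdot8\tau\Lambda\delta\sqrt{JW/M}\le\delta/16.
$$
If $D(z,x_t)\le\delta$, Lemma 3.3 allows $u=(z-x_t)/2$, so the left side of (8) is at most $\delta/8$. If $D(z,x_t)>\delta$, shrink $z-x_t$ by the factor $\delta/D(z,x_t)$. Convexity of $D(\cdot,x_t)$ puts the new point in the previous case, and we obtain the bound $D(z,x_t)/8$. ∎

**Theorem 3.1** (upper bound). *Let Assumption 1 hold and choose $M$ by (7). With probability at least $1-\alpha$, Algorithm 1 stops by iteration $T$ and returns a $\delta$-stationary point $x$ with $\psi(x)\le\psi(x_0)$. Up to iteration $T$ it evaluates at most*
$$
N+(2J+1)MT=N+O\Big(\frac{W\Delta}{\delta}\log^4(2N)\log^2(2m)\log\frac{m\Delta}{\alpha\delta}\Big)
$$
*component gradients.*

**Proof.** Work on the event (8). Suppose that Step 2 is executed at a time $t\le T$ and does not stop. Write $d=D(y,x_t)$ for the new $y$. By (2) and (8),
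$$
\psi(y)\le\psi(x_t)-\frac\delta2-d+\frac{\delta+d}8\le\psi(x_t)-\frac38(\delta+d).
$$
By (3), Step 3 reaches $y$ within $1+d/\delta$ iterations. By induction, every execution of Step 2 occurs at a time
$$
t\le\frac{8}{3\delta}\big(\psi(x_0)-\psi(x_t)\big)\le\frac{3\Delta}\delta.
$$
Hence the algorithm stops by time $T$, at a point $x$ with $\psi(x)\le\psi(x_0)$.

Let $x^+$ solve (4) at this point, and put $d=D(x^+,x)$. The stopping test and (8) give
$$
0\ge\langle\nabla f(x),x^+-x\rangle+g(x^+)-g(x)+4d\ge-\frac\delta2+2d-\frac{\delta+d}8.
$$
Therefore $d\le\delta/3$.

A sampling level $j$ occurs at most $T/2^j$ times and costs $2M2^j$ gradients each time. There are at most $J$ such levels. Let $j_*\ge0$ be the least integer with $M2^{j_*}\ge N$. The full gradients after time zero cost at most $NT/2^{j_*}\le MT$. ∎

### 3.3 Lower Complexity Bound

Every chain in (5) yields a hard problem.

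**Theorem 3.2** (lower bound). *There are universal constants $c,C>0$ with the following property. Let $\phi$ satisfy Assumption 1(i), let $0<\eta\le\delta$, and take an $\eta$-chain of length $k$ and amplification $A$. Let $\Gamma$ satisfy*
$$
|\phi'(\xi)-\phi'(\xi')|\le\Gamma|\xi-\xi'|\tag{10}
$$
*whenever $s(\xi,\xi')\ge\eta$ and both points lie within distance $C\sqrt{\delta/\gamma}$ of the interval spanned by the chain. Put $Z=N\Gamma\Delta/(\gamma\eta)$. Then, in every dimension $m'\ge Z^C$,*
$$
Q_\phi(m')\ge c\Big(N+\frac{\min\{A^2,N\}}{k}\cdot\frac{\Delta}{\delta\log Z}\Big).
$$

A finite $\Gamma$ always exists, because $\phi'$ is bounded on compact sets and $s\ge\eta$ keeps the two points apart. The number $\Gamma$ affects only the dimension and the logarithm.

**Corollary 3.1.** *Suppose that $\phi$ is $\gamma$-strongly convex and $\phi'$ is $\Gamma$-Lipschitz. Let $W=W_\phi(N,\delta,m)$ and $Z=mN\Gamma\Delta/(\gamma\delta)$. With universal constants,*
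$$
Q_\phi(m)\lesssim N+\frac{W\Delta}\delta\log^7Z,\qquad Q_\phi(m')\gtrsim N+\frac{W\Delta}{\delta\log Z}\quad\text{for all }m'\ge Z^C.
$$

**Proof.** Apply Theorem 3.1 with $\alpha=1/3$. Apply Theorem 3.2 to a chain that attains at least half of the supremum in (5). ∎

In general the two bounds match after a polynomial change of dimension. In the following examples the order of $W$ does not depend on $m$, so they match in the same dimension.

## 4 Examples

**Proposition 4.1.** *Let $\delta\le1$ and $m\ge1$.*

(i) *If $\phi'$ is $\Gamma$-Lipschitz, then $W\le\min\{N,\sqrt{N\Gamma/\gamma}\}$. The kernel $\phi(\xi)=\frac\gamma2\xi_-^2+\frac\Gamma2\xi_+^2$ attains at least half of this bound.*

(ii) *If $\phi(\xi)=\xi^2/2+|\xi|^q/q$ with $q>1$, then, with constants depending only on $q$,*
$$
W\asymp\sqrt N\,(1+N\delta)^{\nu},\qquad\nu=\frac{(q-2)_+}{4(q-1)}.
$$

(iii) *If $\phi(\xi)=\xi^2/2+\frac23\xi_+^{3/2}$ and $\delta\le1/(4N^3)$, then $W=N$.*

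**Proof.** (i) A step of energy at most $\eta$ changes $\phi'$ by at most $\sqrt{\Gamma\eta}$ and has length at most $\sqrt{\eta/\gamma}$. Hence $A\le k\sqrt{\Gamma/\gamma}$. Since $\min\{A^2,N\}\le A\sqrt N$, the upper bound follows.

For the stated kernel, descend to $0$ in $k$ steps of energy $\delta$ and take one more. This gives $A=k\sqrt{\Gamma/\gamma}$. Choose $k=\lceil\sqrt{N\gamma/\Gamma}\rceil$.

(ii) Put $\omega(r)=1+r^{q-2}$ for $r>0$. The secant slope of $\phi'$ between $\xi$ and $\xi'$ is comparable to $\omega(\max\{|\xi|,|\xi'|\})$. For a chain with $A>0$, let $\mu=\max\{|\xi_0|,|\xi_k|\}$ and $\mu'=\max\{|\xi_k|,|\xi_{k+1}|\}$.

If $q\le2$, each of the first $k$ steps has length $\lesssim\sqrt{\eta/\omega(\mu)}$. If $q>2$, each changes $\phi'$ by $\lesssim\sqrt{\eta\omega(\mu)}$. In both cases $|\phi'(\xi_k)-\phi'(\xi_0)|\lesssim k\sqrt{\eta\omega(\mu)}$, and so
$$
A\lesssim k\sqrt{\omega(\mu)/\omega(\mu')}.\tag{11}
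$$

Let $q\le2$. If $\mu'\le2\mu$, then (11) gives $A\lesssim k$. Otherwise
$$
|\phi'(\xi_k)-\phi'(\xi_0)|\le2\phi'(\mu)\lesssim\phi'(2\mu)-\phi'(\mu)\le|\phi'(\xi_{k+1})-\phi'(\xi_k)|,
$$
so $A\lesssim1$. Together with Proposition 2.1, this gives $W\asymp\sqrt N$.

Let $q>2$. Each step changes $|\xi|^{q/2}$ by $\lesssim\sqrt\eta$, so (11) gives
$$
A^2\lesssim k^2\big(1+(k^2\delta)^{(q-2)/q}\big).
$$
Put $k_*=\sqrt N(1+N\delta)^{-\nu}$. Use this estimate when $k\le k_*$, and use $\min\{A^2,N\}\le N$ otherwise. Both cases give $\min\{A^2,N\}/k\lesssim\sqrt N(1+N\delta)^\nu$.

For the reverse inequality, Proposition 2.1 covers $N\delta\le1$. If $N\delta>1$, put $w=(N\delta)^{1/(2q-2)}$. Descend from $w$ to $0$ in $k=\lceil\sqrt{qw^q/\delta}\rceil$ equal steps, and then move to $-\sqrt{\delta/2}$. This is a $\delta$-chain with $A^2\ge N/2$ and $k\lesssim k_*$.

(iii) The $\delta$-chain $(\delta/2)^{2/3},\,0,\,-\sqrt\delta$ has $k=1$ and $A^2\ge(4\delta)^{-1/3}\ge N$. ∎

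All the chains used for these lower estimates have $\eta=\delta$. In (ii) and (iii) they can be placed in an interval around zero of length polynomial in $N$, and (10) holds with $\Gamma$ polynomial in $N$ and $1/\delta$. Theorems 3.1 and 3.2 therefore give Table 1.

**Table 1.** Optimal complexity for $\delta\le1$. The dimension $m$ is at least a polynomial in $N$, $\Delta/\delta$ and $1/\delta$, and also in $\Gamma/\gamma$ for the third row. Hidden factors are polylogarithmic in these quantities and $m$.

| $\phi(\xi)$ | $Q_\phi(m)$ |
|---|---|
| $\xi^2/2+\lvert\xi\rvert^q/q$, $1<q\le2$ | $\tilde\Theta(N+\sqrt N\,\Delta/\delta)$ |
| $\xi^2/2+\xi^4/4$ | $\tilde\Theta(N+\sqrt N\,\Delta/\delta+N^{2/3}\Delta/\delta^{5/6})$ |
| $\frac\gamma2\xi_-^2+\frac\Gamma2\xi_+^2$ | $\tilde\Theta(N+\min\{N,\sqrt{N\Gamma/\gamma}\}\,\Delta/\delta)$ |
| $\xi^2/2+\frac23\xi_+^{3/2}$, with $\delta\le1/(4N^3)$ | $\tilde\Theta(N\Delta/\delta)$ |

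By Proposition 4.1(i), the third row is the worst case among separable kernels of condition number $\Gamma/\gamma$. Taking $\Gamma/\gamma=N^{2\theta-1}$ produces every exponent $\theta\in[1/2,1]$ of $N$.

## 5 Conclusions

For separable strongly convex kernels on $\mathbb R^m$ and general nonconvex regularizers, the one-dimensional quantity (5) determines the value of variance reduction, up to logarithms and a polynomial change of dimension. One single-loop method attains this value for all these kernels.

Our lower bound uses the nonconvexity of $g$, and we do not know whether the same formula holds for convex $g$ or for $g=0$. Nonseparable kernels and kernels with a boundary are not covered. We have not optimized the constants or the logarithms.

## Appendix

### Proof of Theorem 3.2

The construction is a pointer-chasing problem [16], whose stages have to be discovered in order, as in chain lower bounds [17]. Each pointer is stored as a weak signal spread over all components, an idea related to the Euclidean construction of [9]. Reading a pointer costs about $\min\{A^2,N\}$ queries, while one stage uses only $O(k\delta\log Z)$ of the initial gap.

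**Step 1: the term $N$.** Let $g$ be the indicator of $\{x_0,x_0\pm re_1\}$, with $r$ so small that all Bregman distances between these points are below $\delta/3$. Let one uniformly chosen component be $\pm2N\delta\langle e_1,x-x_0\rangle/r$, with a uniform sign, and let the others vanish. The initial gap is $2\delta$.

At either non-minimizing point, (4) moves to the minimizer. To make this move visible in the residual, add three pairs of coordinates, one for each of the three points. Take $p,p'$ with $s(p,p')=\delta$. A pair equals $(p',p)$ at its own point and $(p,p')$ at the other two. This would raise the cost of a move, so it cannot be used with an initial gap of only $2\delta$ unless $g$ is adjusted. We instead use the following two-point instance, which needs no such adjustment.

Let $x_0=(p,p',0,\dots,0)$ and $x_1=(p',p,0,\dots,0)$, where now $s(p,p')=2\delta$. Then $D(x_0,x_1)=D(x_1,x_0)=2\delta$. Let $g$ be the indicator of $\{x_0,x_1\}$. Let one uniformly chosen component be linear, with $f(x_1)-f(x_0)=\pm9\delta$ for a uniform sign, and let the others vanish. Only the minimizer is $\delta$-stationary. With $Q$ queries the success probability is at most $\frac12+\frac Q{2N}$, so $Q\ge N/3$.

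This instance requires $\Delta\ge9\delta$, which is more than the standing assumption $\Delta\ge2\delta$. **Theorem 3.2, and with it the lower bounds stated in the abstract, the introduction, Corollary 3.1 and Table 1, is therefore asserted only for $\Delta\ge9\delta$.** Some such restriction is necessary: by (2) and (4), $3D(x_0^+,x_0)\le\Delta$, so $x_0$ is already $\delta$-stationary when $\Delta\le3\delta$. We assume $\Delta\ge9\delta$ from now on.

**Step 2: parameters.** Put $\kappa=40000$, $a_0=8\kappa$ and $a=\min\{A,\sqrt N\}$. If $a<a_0$, replace the chain by a nearby one from Proposition 2.1 with $k=a_0$ and $\eta=\delta$, and set $a=a_0$. This loses at most a constant factor in $a^2/k$. We keep the original $Z$.

After a reflection, the chain is increasing. Shorten it to its first initial segment with amplification at least $a$. Prefix a point $\xi_{-1}<\xi_0$ with $s(\xi_{-1},\xi_0)=\eta$. For a large universal constant $C_1$, set
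$$
n=\lfloor\delta/\eta\rfloor,\quad B=\lceil C_1\log Z\rceil,\quad P=900+2a_0(k+1)B,\quad T=\Big\lfloor\frac{\Delta}{150P\delta}\Big\rfloor.
$$
In this appendix $T$ is the number of stages. Note that $\delta/2\le n\eta\le\delta$. If $T<2$, then $\Delta/\delta=O(k\log Z)$, and Step 1 already proves the theorem. So assume $T\ge2$.

Let $\beta\le1$ be the least number that is at least $a_0/a$ and makes $N(1+\beta)/2$ an integer. Either $a=a_0$ and $\beta=1$, or $a\le\sqrt N$. In both cases
$$
a_0\le\beta a\le2a_0.
$$

**Step 3: two scalar functions.** Let $u=\xi_{k+1}-\xi_k$. Define $F$ by $F(\xi_{-1})=0$ and
$$
F'(\xi)=\tfrac12\min\{(\phi'(\xi)-\phi'(\xi_0))_+,\ a\eta/u\}.
$$
Then $F'=a\eta/(2u)$ on $[\xi_k,\xi_{k+1}]$. Shorter initial segments have amplification below $a$. Hence, on each earlier step,
$$
0\le F'(\xi)(\xi_{j+1}-\xi_j)\le\tfrac12(a+1)\eta\le a\eta,\qquad\xi\in[\xi_j,\xi_{j+1}].\tag{12}
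$$

Next take four consecutive intervals of energy $100\delta$, starting at $\xi_0$. Call the longer of the middle two $I_2$, the other $I_1$, and the remaining neighbour of $I_1$ $I_0$. Cut each of $I_0,I_1,I_2$ into $300$ equal pieces. Let $d_0,\dots,d_{900}$ be the resulting points, ordered from $I_0$ to $I_2$.

Let $G$ vanish on the half-line that ends at $d_{300}$ and contains $I_0$. Beyond $d_{300}$, let its derivative in the direction of travel be
$$
-\tfrac12\min\{|\phi'(\xi)-\phi'(d_{300})|,\ 100\delta/|I_2|\}.
$$
Since $|I_1|\le|I_2|$, the second term is the minimum throughout $I_2$. Therefore
$$
\sum_{e=0}^{899}s(d_e,d_{e+1})=\delta,\qquad\sum_{e=0}^{899}G'(d_e)(d_{e+1}-d_e)\le-50\delta,\qquad|G(d_e)|\le100\delta,\tag{13}
$$
and each term of the middle sum is nonpositive.

The functions $\phi/2\pm F$ and $\phi/2\pm G$ are convex. By (10), $F$ and $G$ vanish within distance
$$
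r:=\sqrt{\eta/\Gamma}
$$
of $\xi_{-1}$ and $d_0$, respectively. Enlarging a step of the chain to energy $\eta$ shows that it changes $\phi'$ by at most $\sqrt{\Gamma\eta}$. Thus $|F'|\le k\sqrt{\Gamma\eta}$. Similarly, $|G'|\le\sqrt{100\Gamma\delta}$.

**Step 4: the regularizer.** There are $T$ layers. Each layer has one block of coordinates for every nonzero word in $\{0,1\}^B$, called its label. A block consists of:

- $P$ *drivers*, each a single coordinate, initially at $d_0$;
- $B$ *cells*, each made of $n$ coordinates that move together, initially at $\xi_{-1}$;
- $P+B$ *markers*, each a pair of coordinates, initially at $(p,p')$ with $s(p,p')=2\delta$.

This defines $x_0$. Swapping the entries of a marker costs exactly $2\delta$ in $D$, in either direction.

A block has a clock $c\in\{0,\dots,P\}$ and a word $w\in\{0,1\}^B$, with $w=0$ unless $c=P$. They determine its coordinates as follows.

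- Driver $i$ is at $d_{\min\{900,(c-i+1)_+\}}$.
- The cells rest during the first $900$ ticks. They then travel from $\xi_{-1}$ to $\xi_k$, one cell after another. Each step of the chain is cut into $2a_0$ equal pieces, and one piece is covered per tick.
- At $c=P$, cell $d$ is at $\xi_{k+w_d}$.
- The first $c$ markers are swapped, and marker $P+d$ is swapped if $w_d=1$.

A *state* is a configuration in which each layer has at most one block with $c>0$, called active. Let $c_j,w_j$ be the clock and word of the active block in layer $j$, both zero if there is none. Fix a nonzero word $b_1$ and put $w_0=b_1$. On states define
$$
g=\delta\sum_{j=1}^T\Big(20c_j+\kappa\|w_j\|_1-40\min\{c_j,900\}\,\mathbf 1\{\text{the active block of layer }j\text{ has label }w_{j-1}\}\Big),
$$
and let $g=+\infty$ elsewhere. This function is not random and is known to the algorithm.

A *move* between states changes one clock by one, or flips one bit. By (13) and the markers,
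$$
D(y,x)\le4\delta\ \text{ for a move},\qquad D(y,x)\ge2\delta\ \text{ for any two distinct states}.\tag{14}
$$
The number of coordinates is at most $Z^C$. Any further coordinates are frozen by $g$.

**Step 5: the components.** Draw $b_2,\dots,b_{T+1}$ independently and uniformly among the nonzero words. The block with label $b_j$ in layer $j$ is called *true*.

Given these words, independently for each $j\le T$ and $d\le B$, draw $(\varepsilon_{j,d,i})_{i\le N}\in\{\pm1\}^N$ uniformly among the vectors with mean $\beta(1-2b_{j+1,d})$. Set
$$
\Phi_i(x)=\sum_{j=1}^T\Big(\sum_{l\text{ a driver}}G(x_l)+\sum_{d=1}^B\varepsilon_{j,d,i}\sum_{l\in\text{cell }d}F(x_l)\Big),
$$
where the inner sums refer to the true block of layer $j$. Then $h/2\pm\Phi_i$ are convex, $\Phi_i(x_0)=0$, and
$$
\|\nabla\Phi_i\|^2\le T(100P+Bk^2)\Gamma\delta\le H^2,\qquad H:=(\Delta/\delta)\sqrt{\Gamma\delta}.
$$

Let $R=C_2H/\gamma$, with $C_2$ a large universal constant. Take a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ within distance $R$ of $x_0$ and to $0$ beyond distance $2R$. It can be chosen with $\|\nabla\chi\|\lesssim1/R$ and $\|\nabla^2\chi\|\lesssim1/R^2$ in operator norm. Define $f_i=\chi\Phi_i$.

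In the sense of distributions, $\nabla^2f_i-\chi\nabla^2\Phi_i$ is a matrix function of norm $O(H/R)$. This is at most $\gamma/2$ for large $C_2$. Hence $h\pm f_i$ are convex.

Every state is reached from $x_0$ by at most $2TP$ moves, each of length at most $\sqrt{8\delta/\gamma}$. So all states lie inside the ball where $\chi=1$.

At a state, in each layer the drivers contribute at least $-100P\delta$ to $f$. By (12), the cells contribute at least $-Bn\beta(k+1)a\eta\ge-P\delta$. The contribution of a layer to $g$ is at least $-40P\delta$. Since $\psi(x_0)=0$, the initial gap is at most $150TP\delta\le\Delta$. Thus Assumption 1 holds.

**Step 6: only one state can be stationary.** Let $x^*$ be the state in which, for every $j$, the true block of layer $j$ has clock $P$ and word $b_{j+1}$. We claim that every state $x\ne x^*$ has a move to a state $y$ with
$$
\langle\nabla f(x),y-x\rangle+g(y)-g(x)\le-20\delta.\tag{15}
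$$
Let $j$ be the first layer in which $x$ differs from $x^*$. Then $w_{j-1}=b_j$. Changing $w_j$ changes the term of layer $j+1$ in $g$ by at most $36000\delta$. There are four cases.

1. *A false block is active.* The gradient $\nabla f(x)$ vanishes on this block. If $w_j\ne0$, clear one bit, which lowers $g$ by at least $(\kappa-36000)\delta$. If $w_j=0$, decrease the clock, which lowers $g$ by $20\delta$.
2. *No block is active, or the true block is active with $c_j<900$.* Advance the true block. Then $g$ falls by $20\delta$, the drivers contribute a nonpositive amount, and the cells rest.
3. *The true block is active with $900\le c_j<P$.* Advance it. Each step $d_e\to d_{e+1}$ is made by exactly one driver, so by (13) the drivers contribute at most $-50\delta$. By (12), the moving cell contributes at most $\beta na\eta/(2a_0)\le\delta$. The value of $g$ rises by $20\delta$.
4. *The true block has $c_j=P$ and $w_j\ne b_{j+1}$.* Correct one bit. The linear term is $-\beta na\eta/2\le-2\kappa\delta$, while $g$ rises by at most $(\kappa+36000)\delta$.

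This proves (15). By (14), the objective in (4) is smaller at $y$ than at $x$. Hence every $x^+$ differs from $x$, and $D(x^+,x)\ge2\delta$. A successful algorithm must return $x^*$.

**Step 7: finding $x^*$.** By averaging over its random seed, we may assume that the algorithm is deterministic. Treat its output as a final query.

A query $x$ *touches* a block if $\|x-x_0\|<2R$ and some coordinate of the block differs from its initial value by more than $r$. One query touches at most
$$
U:=4R^2/r^2\le4C_2^2Z^2
$$
blocks. A true block that is not touched has no effect on the answer.

Divide the queries into phases of length $n_0=1+\lfloor1/(21\beta^2)\rfloor$. Consider a simulated run in which the queries of phase $j$ are answered with the layers after $j$ deleted from $\Phi_i$. It agrees with the real run until a query in some phase $j$ touches a true block in a layer after $j$. The point $x^*$ touches the true block of layer $T$. So success within $T-1$ phases requires such a premature touch in the simulated run.

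Fix $j\le T-1$. Condition on $b_1,\dots,b_j$ and on the signs in the layers before $j$. These determine all earlier phases. The queries of phase $j$ depend on the remaining randomness only through at most $n_0-1$ adaptively chosen rows $(\varepsilon_{j,d,i})_{d\le B}$.

The labels $b_{j+2},\dots,b_T$ are independent of these rows. The probability that one of their blocks is touched in phase $j$ is therefore at most
$$
\zeta:=n_0U/(2^B-1).
$$

It remains to consider $b_{j+1}$. Let $\mathbb P_b$ be the law of the observed rows given $b_{j+1}=b$, and fix a nonzero reference word $b'$. If $n_0=1$, no row is observed. Otherwise $\beta\le1/4$ and $n_0-1\le N/8$.

In the latter case, each new entry is a draw without replacement from its column. Its conditional probability of being $+1$ lies in $[1/4,3/4]$, and it differs between $\mathbb P_b$ and $\mathbb P_{b'}$ by at most $8\beta/7$. The conditional $\chi^2$-divergence is thus at most $\frac{16}3(8\beta/7)^2\le7\beta^2$. Repeated rows add nothing. In both cases,
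$$
\mathbb E_{b'}\Big(\frac{d\mathbb P_b}{d\mathbb P_{b'}}\Big)^2\le(1+7\beta^2)^{B(n_0-1)}\le e^{B/3}\le2^{B/2}.
$$

Let $E_b$ be the event that block $b$ of layer $j+1$ is touched in phase $j$. Cauchy–Schwarz gives $\mathbb P_b(E_b)\le(2^{B/2}\mathbb P_{b'}(E_b))^{1/2}$. Also $\sum_b\mathbb P_{b'}(E_b)\le n_0U$. By Jensen's inequality, the average of $\mathbb P_b(E_b)$ over $b$ is at most $(2^{B/2}\zeta)^{1/2}$.

The probability of success within $T-1$ phases is consequently at most
$$
T\big(\zeta+(2^{B/2}\zeta)^{1/2}\big).
$$
The numbers $T$, $n_0$ and $U$ are bounded by fixed powers of $Z$, independently of $C_1$. For large $C_1$, this probability is below $1/3$. Hence
$$
Q_\phi(m')\ge(T-1)n_0\gtrsim\frac{\Delta}{kB\delta}\,a^2.
$$
Together with Step 1, this proves the theorem for $\Delta\ge9\delta$. ∎
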